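# Distribution-Free Lower Bounds on Error Estimation for Trained Potential Function Rules

Claude

*Autonomous unpublished manuscript*

*Abstract*—Devroye and Wagner showed that, when all observations vote with the same weight and the nonzero values of the potential have bounded ratio, the error probability of a potential function rule can be estimated from its n training observations with mean-square error $O(n^{-1/2})$ in every dimension. It is shown here that no such theorem holds, for any estimate, for three standard ways of training the weights. For the three-class support vector rule in dimension at least $2n^2$, with n large, every estimate is off by an absolute constant, with probability at least 0.4, under some distribution on the unit ball. This is proved for the linear potential with any cost $C\ge 500/n$ and for the Gaussian potential with a hard margin. For two classes in dimension at least n, the constant is replaced by order $1/\log n$ for these hard-margin rules and for the linear perceptron. It is replaced by order $1/\log^2 n$ for soft margins (linear with $C\ge500/n$, Gaussian with $C\ge1/\log n$). For two-class Gaussian interpolation in the plane it is replaced by 1/4, for every $n\ge4$.

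## I. Introduction

Suppose that $(X,\theta),(X_1,\theta_1),\dots,(X_n,\theta_n)$ are independent and identically distributed in $\mathbb R^d\times\{1,\dots,M\}$, and write $D_n$ for the last n pairs. A rule $g_n$ trained on $D_n$ errs with probability

$$L_n=P[g_n(X,D_n)\ne\theta\mid D_n].$$

How well the sample determines this number is measured by

$$R_n(\epsilon)=\inf_{\hat L_n}\ \sup\ P[\,|\hat L_n-L_n|\ge\epsilon\,].\tag{1}$$

The supremum is over all distributions with $\|X\|\le1$. The infimum is over all functions of $D_n$, which may be randomized, tailored to the rule, and of unlimited complexity.

Following the work of Rogers and Wagner [1] on local rules, Devroye and Wagner [2] studied rules in which each observation casts a vote $K(X,X_i)\ge0$ for its own class. If the nonzero values of K differ by at most a factor ρ, their bound for the deleted estimate gives

$$R_n(\epsilon)\le\frac1{\epsilon^2}\left(\frac1{2n}+\frac{24\rho(M-1)}{\sqrt n}\right),\tag{2}$$

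whatever the dimension. On the unit ball this covers the *Gaussian* potential $e^{-\|x-y\|^2/2}$. It also covers the *linear* potential $\langle x,y\rangle$ once the constant 2 is added.

In the potential function rules most used since then, the weights of the votes are fitted to the sample. We ask whether (2) survives the fitting, and consider three rules. Two classes are coded as ±1.

The *correction rule*, or perceptron, is the potential function algorithm of Aizerman *et al.* [3]. It starts from $f=0$ and cycles through the sample, adding $\theta_iK(\cdot,X_i)$ to f whenever $\theta_if(X_i)\le0$. After a pass without corrections it stops and decides by the sign of f.

The *interpolation rule* decides by the sign of the combination $f=\sum\alpha_iK(\cdot,X_i)$ with $f(X_i)=\theta_i$ for all i.

The *support vector rule* [4], [5] picks the largest of the votes $F_j=f_j+b_j$. The functions $f_j$, taken from the Hilbert space with reproducing kernel K, and the offsets $b_j$ minimize

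$$\frac M2\sum_j\|f_j\|^2+C\sum_{i=1}^n\max_{j\ne\theta_i}\bigl(1-F_{\theta_i}(X_i)+F_j(X_i)\bigr)_+.\tag{3}$$

The differences $F_{\theta_i}(X_i)-F_j(X_i)$ are the *margins*. The value $C=\infty$ (a hard margin) means that all margins must be at least one. For $M=2$, (3) is the usual machine with cost C. On samples where one of these prescriptions fails or is ambiguous, the rule may be completed in any way.

Error estimates for such rules have been studied at length. Vapnik and Chapelle [6] bound the expected error of the support vector rule, and Bousquet and Elisseeff [7] estimate a smoothed version of its error. Neither result bounds (1). Most negative results concern a restricted kind of estimate: cross-validation [8], [9], uniform convergence [10], bounds that see only the fitted function [11], or tests that treat the rule as a black box [12].

The work closest to ours is that of Gastpar *et al.* [13], [14] and Feldman *et al.* [15], who allow every estimate. They obtain lower bounds for rules that learn parities, favor a large family of nearly orthogonal functions, or select one of exponentially many coordinates, and [14] asks which algorithms admit accurate estimates. We know of no earlier lower bound of this kind for the three rules above.

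In the following theorems, $c>0$ and $n_0$ are absolute constants.

**Theorem 1:** Let $M=3$, $n\ge n_0$ and $d\ge2n^2$. Suppose that K is linear and $500/n\le C\le\infty$, or that K is Gaussian and $C=\infty$. Then the support vector rule has

$$R_n(c)\ge0.4.$$

**Theorem 2:** Let $M=2$, $n\ge n_0$ and $d\ge n$.

a) $R_n(c/\log n)\ge0.4$ for the support vector rule with $C=\infty$ and either potential, and for the correction rule with the linear potential.

b) $R_n(c/\log^2n)\ge0.4$ for the support vector rule if K is linear and $C\ge500/n$, or if K is Gaussian and $C\ge1/\log n$.

**Theorem 3:** Let $M=2$, $d=2$ and $n\ge4$. The interpolation rule with the Gaussian potential has

$$R_n(1/4)\ge0.4.$$

Thus the rules of Theorems 1 and 3 have no error estimate that is consistent uniformly over distributions and dimensions. Those of Theorem 2 have none whose accuracy, in the same uniform sense, is a negative power of n. In each proof the statistician is unable to tell whether the trained classifier is perfect.

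For Theorems 1 and 2, the sample carries values of a random polynomial, and the training algorithm is forced to interpolate them. Its error is then decided by the first coefficient that the sample leaves undetermined. Hiding a secret in a polynomial is Shamir's idea [16], and widely separated scales were used to hide a real dimension by Sun *et al.* [17]. We also use Schoenberg's criterion for Euclidean distances [18], Agmon's relaxation argument [19], and the polynomial limit of flat Gaussian interpolants [20]. The forms needed are proved below.

## II. Proofs

Three lemmas come first. Let $\xi_0,\dots,\xi_\ell$ be independent, with a common density on $[-1/4,1/4]$. For $s>0$ and $v\in\mathbb R^{\ell+1}$ put

$$Y(u)=-\tfrac12+\sum_{j=0}^\ell s^j\xi_ju^j,\qquad Q_v(u)=\sum_{j=0}^\ell s^{2j}v_ju^j.$$

**Lemma 1:** Let ω be a monic polynomial of degree r, $1\le r\le\ell$, whose roots lie in $[0,1]$ and are at most double. Define $v^*$ by $Q_{v^*}=Y\bmod\omega$. The following hold as $s\to0$, with constants depending only on ℓ and ω.

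a) The total variation distance between the law of $(Y\bmod\omega,\ \xi_r)$ and the product of its marginals tends to zero.

b) $0<\|v^*\|=O(s^{1-r})$.

c) Suppose that $\|v\|\le3\|v^*\|$, that $|Y-Q_v|\le s^{r+1}$ at the roots of ω, and that $|Y'-Q_v'|\le s^{r+1}$ at its double roots. Then, uniformly on $[0,1]$,

$$Y(u)-Q_v(u)=s^r\bigl(\xi_r\,\omega(u)+O(s)\bigr).\tag{4}$$

*Proof:* For $j<r$, the jth coefficient of $(Y+\frac12)\bmod\omega$ is $s^j(\xi_j+O(s))$, and the O-term depends only on $\xi_r,\dots,\xi_\ell$. Given these variables, the remainder is therefore equivalent to a translate of $(\xi_0,\dots,\xi_{r-1})$ by $O(s)$. Continuity of translation in $L^1$ gives a).

The same formula gives $v_j^*=O(s^{-j})$ for $j<r$, and the other entries vanish. Also $v^*\ne0$, since $Y<0$ at the roots. This proves b).

In c), the coefficients of $Q_v$ of degree at least r are $O(s^{2r}s^{1-r})$. The quotient of $Y-Q_v$ by ω depends linearly on its coefficients of degree at least r, so it equals $s^r\xi_r+O(s^{r+1})$. The remainder is $O(s^{r+1})$ by Hermite interpolation. ∎

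From now on put $A=s^{-\ell}$ and $\kappa=s^{2\ell+1}$. For small s we have, on $[0,1]$,

$$-1\le Y\le-\tfrac15,\qquad |Y'|\le1,\qquad\kappa(1+\|v^*\|)<\tfrac12s^{r+1},\tag{5}$$

$$|Q_v|,\ |Q_v'|\le A-2\quad\text{whenever }\|v\|\le3\|v^*\|.\tag{6}$$

The next lemma lets us add prescribed numbers to the votes at each point. Let $M\in\{2,3\}$, and let $a_j$ be the jth unit vector of $\mathbb R^M$ minus $(1/M,\dots,1/M)$. We use inputs

$$X=\lambda(\delta m,z),$$

where the entries of $m\in\mathbb R^M$ sum to zero. The jth *anchor* is the point of class j with $m=a_j$ and $z=0$.

If C is finite, take

$$\delta=1,\qquad C_0=50/n,\qquad\lambda^2=C_0/C\le1/10.$$

If $C=\infty$, take $C_0=\infty$ and choose δ, then λ, small after all other parameters. We shall always have $\|m\|^2+\|z\|^2\le10$, so that $\|X\|\le1$.

The *reduced problem* is (3) with cost $C_0$, with the anchors left out, and with votes $m_j+\langle w_j,z\rangle$ and norms $\|w_j\|$. Let $\alpha_{ij}\ge0$ be Lagrange multipliers for its margins, and put $\Lambda=\sum_{i,j}\alpha_{ij}(1+\|m^{(i)}\|)$, where $m^{(i)}$ belongs to the ith observation.

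**Lemma 2:** There is an absolute $c_1>0$ with the following property. If each anchor occurs at least $n/10$ times and $\delta^2\Lambda\le c_1$, then the linear support vector rule has the same votes as the reduced problem, up to a common constant.

*Proof:* Dividing the inputs by λ changes the cost to $C_0$. Consider the vectors $(a_j/\delta,w_j)$ with zero offsets. They give the reduced votes, and every anchor has all margins equal to one.

Keep the multipliers $\alpha_{ij}$. We seek a total multiplier $\beta_{jk}$ for the margin of anchor j against class k. Stationarity in the z-coordinates already holds. In the remaining coordinates and the offsets it reads

$$\sum_{k\ne j}(\beta_{jk}a_j-\beta_{kj}a_k)=Ma_j/\delta^2+O(\Lambda),\qquad\sum_{k\ne j}(\beta_{jk}-\beta_{kj})=O(\Lambda),$$

where the O-terms come from the other observations.

Both sides sum to zero over j, and the vectors lie in the span of the $a_j$. Hence both sides lie in a space of dimension $(M-1)^2+(M-1)=M(M-1)$. If the left sides vanish, then $\sum_k\beta_{kj}(a_j-a_k)=0$ for each j, and so $\beta=0$. The system is therefore uniquely solvable. Without the O-terms its solution is $\beta_{jk}=\delta^{-2}$.

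For small $c_1$ we thus have $0<\beta_{jk}\le2\delta^{-2}$. For finite C, the total for each anchor is at most $4<C_0n/10$. The Kuhn–Tucker conditions follow. The linear parts of an optimum are unique by strict convexity. Complementary slackness makes all anchor margins equal to one at every optimum, which forces the offsets to be equal. ∎

We shall use one more consequence of the Kuhn–Tucker conditions. Suppose that some terms of (3) are replaced by the constraints that their margins be at least one. If the resulting multipliers of each such observation sum to at most the cost, the solution is unchanged.

**Lemma 3:** Let $x_0,\dots,x_k$, $k\le d$, have squared distances $d_{ij}<2$, and let $\psi(t)=-2\log(1-t/2)$. Suppose that the matrix

$$\Gamma_{ij}=\tfrac12\bigl(\psi(d_{i0})+\psi(d_{j0})-\psi(d_{ij})\bigr),\qquad1\le i,j\le k,$$

is positive definite. Then there are random points $\tilde x_0=0,\tilde x_1,\dots,\tilde x_k$ in $\mathbb R^d$, with $\|\tilde x_i\|^2=\psi(d_{i0})$, having two properties.

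a) On corresponding samples, the Gaussian support vector rule has the same votes at the $\tilde x_i$ as the linear one has at the $x_i$.

b) The law of any subfamily of the $\tilde x_i$ depends only on the distances among $x_0$ and the corresponding $x_i$.

The hypothesis holds for any affinely independent family once it is shrunk sufficiently.

*Proof:* Take vectors with Gram matrix Γ and apply a uniformly distributed orthogonal transformation. This gives b).

Since $\|\tilde x_i-\tilde x_j\|^2=\psi(d_{ij})$, the functions $K(\cdot,\tilde x_i)$ have squared distances $2-2e^{-\psi(d_{ij})/2}=d_{ij}$. They thus form an isometric copy of the $x_i$. Problem (3) ranges over affine functions and penalizes only their linear parts, so it is invariant under isometries. This gives a).

The last assertion follows from $\psi(t)=t+O(t^2)$. ∎

The proofs of Theorems 1 and 2 share a plan. The distribution has finitely many types of points, with fixed probabilities. There are N *sites*. The position of site k depends on Y only through $y_k=Y(u_k)$, where $u_k=k/N$, and, for two classes, through $y_k'=Y'(u_k)$. The other types are anchors and *gates*, and they do not depend on Y. Define $\varphi_k$ and $\varphi_k'$ by

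$$\langle v,\varphi_k\rangle=Q_v(u_k),\qquad\langle v,\varphi_k'\rangle=Q_v'(u_k).$$

Their norms are at most 2 for small s.

The *pattern* of the sample is its sequence of types. It is independent of Y. Let S be the set of sites that occur, and $t=|S|$. Put $\omega=\prod_{k\in S}(u-u_k)$ for three classes, and take its square for two. Then $D_n$ is determined by the pattern and $Y\bmod\omega$. If Lemma 3 is applied with an anchor as $x_0$, the same is true of the conditional law of $D_n$.

We shall specify *good* patterns, of total probability at least 0.9, and a fair bit B determined by $\xi_r$, where $r=\deg\omega$. For good patterns we shall show that

$$L_n=0\ \text{ if }B=0,\qquad L_n\ge2\epsilon\ \text{ if }B=1.\tag{7}$$

Here n is fixed, and parameters s, ζ, η are taken small in that order. Constants in a limit may depend on the earlier parameters. It is enough to prove (7) for each good pattern and each Y. Deterministic values of the parameters can then be chosen successively so that the pattern is good and (7) fails with probability at most 0.01.

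An estimate gives the guess $I_{[\hat L_n\ge\epsilon]}$ for B. By Lemma 1a), for small s this guess is wrong with probability at least 0.49 given any good pattern. Under (7), a wrong guess implies $|\hat L_n-L_n|\ge\epsilon$. Averaging over the random distribution, we obtain

$$R_n(\epsilon)\ge0.9\cdot0.49-0.01>0.4.\tag{8}$$

### Proof of Theorem 1

Let

$$c_2=\min(0.01,\,c_1/100),\qquad N=n^2,\qquad\ell=\lfloor c_2n+n^{2/3}\rfloor,\qquad\beta=N^{-\ell}/8.$$

With equal probabilities, let $\xi_j$ be uniform on $[\beta/8,\beta/4]$ or uniform on $[1/8,1/4]$. Put $B=0$ if $\xi_r$ lies in the first interval, and $B=1$ otherwise.

The vector z has one coordinate $e_k$ for each site, one coordinate $e_j'$ for each integer j with $|j-c_2n|\le n^{2/3}$, and a block $\mathbb R^{\ell+1}\times\mathbb R^{\ell+1}$. Put

$$\gamma=\min(\kappa^{-2},\,C_0\kappa^2/2),\qquad\chi_j^2=\zeta\beta s^j/(\kappa\gamma).$$

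The types are as follows.

1) Site k has class 1, probability $c_2/N$, and
$$z=\kappa^2e_k+\kappa(\varphi_k,\varphi_k),\qquad m=\kappa\zeta y_k(0,1,-1).$$

2) *Counting gate* j has class 1 and
$$z=e_j'+\chi_j\sum_ke_k,\qquad m_1-m_2=m_1-m_3=1-\chi_j\gamma(j+\tfrac12).$$
These gates share probability 0.1 equally.

3) In the last block let $V_{12}=\{(x,0)\}$, $V_{13}=\{(0,x)\}$ and $V_{23}=\{(x,-x)\}$. In each $V_{ij}$ choose $\lfloor n/40\rfloor$ unit vectors, any $\ell+1$ of them independent. Each of these, and its negative, is the z of a *pinning gate* of class i. For this gate $m_i-m_j=1$, and $m_i$ exceeds the third entry by 2. The gates of each $V_{ij}$ share probability 0.1 equally.

4) The three anchors share the remaining probability equally.

Call a pattern good if

- each anchor occurs at least $n/10$ times and every counting gate occurs;
- no site is repeated and $|t-c_2n|\le n^{2/3}$;
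- in each $V_{ij}$, at least $\ell+1$ vectors occur with both signs.

A repeated site has probability at most $c_2^2/2$. Each pinning gate has probability at least $2/n$, so the expected number of complete pairs in $V_{ij}$ is at least $(1-2e^{-2})\lfloor n/40\rfloor>0.018n$ for large n. Changing one observation changes this number by at most one, so its variance is at most n. The other requirements follow from binomial tail bounds. Good patterns therefore have probability above 0.9 for large n. Fix one.

We solve the reduced problem with the gates treated as constraints, ignoring for now the margin of each pinning gate against its third class. We may assume $\sum w_j=0$. The pinning gates say exactly that $w_i-w_j\perp V_{ij}$. Hence on the last block

$$w_1-w_2=(0,\zeta v),\qquad w_1-w_3=(-\zeta v,0)$$

for some v. On the other coordinates write $w_1-w_2=h-g$ and $w_1-w_3=h+g$, with entries $h_k,h_j'$ and $g_k,g_j'$. The norm term of (3) becomes

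$$\|h\|^2+3\|g\|^2+2\zeta^2\|v\|^2.$$

The smaller of the two margins at site k is

$$\kappa^2h_k-\kappa\bigl|\kappa g_k-\zeta(Q_v(u_k)-y_k)\bigr|,\tag{9}$$

and counting gate j requires

$$h_j'+\chi_j\Bigl(\sum_kh_k-\gamma(j+\tfrac12)\Bigr)\ge\Bigl|g_j'+\chi_j\sum_kg_k\Bigr|.\tag{10}$$

We construct the solution in two parts.

First delete the absolute values in (9) and (10), and minimize over h. Eliminating the $h_j'$ leaves

$$\sum_kh_k^2+C_0\sum_{k\in S}(1-\kappa^2h_k)_++\sum_j\chi_j^2\Bigl(\gamma(j+\tfrac12)-\sum_kh_k\Bigr)_+^2.$$

As $\zeta\to0$, we have $h_k\to\gamma$ on S and $h_k\to0$ off S. For $k\notin S$, differentiation in $h_k$ then gives

$$\kappa^2h_k=\kappa\zeta\beta\sum_js^j(j+\tfrac12-t)_++o(\zeta)=\kappa\zeta\beta s^t\bigl(\tfrac12+O(s)\bigr)+o(\zeta).\tag{11}$$

The multiplier of each site in S tends to $2\gamma/\kappa^2>0$. Counting gate j has a multiplier of exact order $\sqrt\zeta$ if $j\ge t$, and slack of exact order $\sqrt\zeta$ if $j<t$.

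Next minimize $3\|g\|^2+2\zeta^2\|v\|^2$, subject to the vanishing of the absolute values in (9) for $k\in S$ and in (10) for $j\ge t$. The point $g=0$, $v=v^*$ is feasible. Therefore

$$\|v\|\le\|v^*\|,\qquad\|g\|\le\zeta\|v^*\|,\qquad|Q_v(u_k)-y_k|\le\kappa\|v^*\|\quad(k\in S).\tag{12}$$

Stationarity in the $g_j'$ and $g_k$ shows that the multipliers are $O(\zeta^{3/2})$ for the gates and $O(\zeta)$ for the sites. It also gives $g_k=O(\zeta^2)$ for $k\notin S$.

For small ζ, each multiplier of the second problem is smaller in modulus than its counterpart in the first, and (10) is slack for $j<t$. Half the sum and half the difference of the two multipliers are thus valid multipliers for the two margins. The two parts together solve the constrained problem. The ignored margins are $2+O(\zeta)$, so they impose nothing.

For finite C we must also bound the multipliers of the pinning gates. In the last block they balance the gradient of the norm, which is $O(\zeta)$, and the contributions of the sites, which are $O(\kappa)$. A basis of each $V_{ij}$ occurs with both signs. These multipliers can therefore be taken to be $O(\kappa)+O(\zeta)$, with the first constant depending only on n. So all gate multipliers are below $C_0$, and Λ exceeds $C_0t$ by an arbitrarily small amount. For large n this is less than $c_1$, and Lemma 2 applies. For $C=\infty$ it applies once δ is small.

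All anchors, all gates (including those absent from the sample) and all sites in S are classified correctly. By (5) and (12), Lemma 1c) applies with $r=t$. Together with (11), it shows that the smaller margin at a site $k\notin S$ is

$$\kappa\zeta s^t\bigl(\beta/2-\xi_t|\omega(u_k)|+O(s)\bigr)+o(\zeta).$$

Since $N^{-\ell}\le|\omega(u_k)|\le1$, the product $\xi_t|\omega(u_k)|$ is at most $\beta/4$ if $B=0$ and at least β if $B=1$. Every absent site is therefore classified correctly in the first case and incorrectly in the second. This is (7) with $\epsilon=c_2/4$.

For the Gaussian potential with $C=\infty$, give each pinning gate a new coordinate of its own, with entry η. The old solution remains feasible, so the new solutions have no larger norm. As $\eta\to0$, their limit points are feasible for the old problem, and hence equal the old solution. The decisions are thus unchanged for small η.

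The support is now affinely independent. Lemma 3 applies for small λ, uniformly in Y by compactness. Both the number of types and the number of coordinates are below $2n^2$, and (8) finishes the proof. ∎

### Proof of Theorem 2 for the Support Vector Rule

An observation now has only one margin, so each site needs gates of its own. Let $J=1$ if $C=\infty$ and $J=\lceil\log n\rceil$ otherwise, and put

$$N=\lfloor n/(200J\log n)\rfloor,\qquad\ell=2N.$$

Let $\xi_j$ be uniform on $\{1/8\le|\xi|\le1/4\}$, and let $B=I_{[\xi_r<0]}$. Each anchor has probability 1/4 and each site has probability $1/n$. The remainder is shared equally by $5JN$ gates. All sites and gates have class 1.

Let $n_k$ be the number of occurrences of site k. Call a pattern good if every gate occurs, each anchor occurs at least $n/10$ times, and

$$1\le t\le3N/4,\qquad\sum_kn_k\le2N,\qquad\max_kn_k\le\lceil\log n\rceil.$$

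The probability of this tends to one. Indeed, each gate has expected count at least $2\log n$, and $P[n_k\ge j]\le1/j!$. Also t has mean about $(1-e^{-1})N$ and variance at most N. Fix a good pattern.

Write $w=w_1-w_2$, and write m for the scalar $m_1-m_2$. The reduced problem is to minimize

$$\tfrac12\|w\|^2+C_0\sum_i\bigl(1-m^{(i)}-\langle w,z_i\rangle\bigr)_+.$$

We use coordinates

$$w=(p_1,\dots,p_N,\ \zeta q,\ \zeta\sigma,\ \zeta^2v,\ \zeta^2\tau),$$

where $p_k\in\mathbb R^4$, $q\in\mathbb R^N$, $\sigma\in\mathbb R^{JN}$, $v\in\mathbb R^{\ell+1}$ and $\tau\in\mathbb R^{4JN}$. In the block of $p_k$ take the unit vector

$$e_k=\tfrac12\Bigl(1,\ y_k,\ y_k',\ \sqrt{3-y_k^2-y_k'^2}\Bigr).$$

Site k has $z=e_k-\eta\varphi_k$, with $\varphi_k$ in the block of v, and $m=\eta\zeta^2y_k$.

Put $\gamma=1$ and $o_k=\min(1,n_k)$ if $C=\infty$. Otherwise put $\gamma=C_0$ and $o_k=n_k$. With $\eta=0$ and no gates, the solution is $p_k^0=\gamma o_ke_k$. Denote the first three entries of $2p_k/\gamma$ by $\nu_k,\mu_k,\mu_k'$. At $p^0$ they equal $o_k,\ o_ky_k,\ o_ky_k'$.

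For each k and each $1\le j\le J$ we impose five inequalities:

$$q_k+\kappa\sigma\ge2j\nu_k-j^2,\tag{13}$$

$$\begin{aligned}\pm\bigl(Q_v(u_k)-\mu_k/j\bigr)&\le\kappa+\kappa\tau+A(q_k-2j\nu_k+j^2),\\ \pm\bigl(Q_v'(u_k)-\mu_k'/j\bigr)&\le\kappa+\kappa\tau+A(q_k-2j\nu_k+j^2).\end{aligned}\tag{14}$$

Each uses its own entry of σ or τ. Their coefficients do not depend on Y.

Multiply (13) by ζ and (14) by $\zeta^2$. Each then reads $\langle w,\pi\rangle+b\ge0$, with $b=O(\zeta)$ and $\pi=\pi^0+O(\zeta)$. The vector $\pi^0$ does not depend on ζ, vanishes in the p-blocks, and has entry κ in its own coordinate. The corresponding gate has

$$z=\sqrt\zeta\,\pi,\qquad m=1+\sqrt\zeta\,b.$$

Both the number of coordinates and the number of types are below n.

First take $\eta=0$ and treat the gates as constraints. The objective is

$$E(p)+\tfrac12\zeta^2\|(q,\sigma)\|^2+\tfrac12\zeta^4\|(v,\tau)\|^2,$$

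where $E(p)\ge E(p^0)+\frac12\|p-p^0\|^2$. At $p=p^0$, the shortest solution $(q^0,\sigma^0)$ of (13) has $q_k^0=o_k^2/(1+\kappa^2)$. The last bracket in (14) is then $(o_k-j)^2-O(\kappa^2)$.

At this point $(v,\tau)=(v^*,0)$ satisfies (14) strictly. For $j=o_k$ the left sides vanish, and $A\kappa^2$ is negligible beside κ. For other j and $k\in S$, the left sides are at most $|o_k-j|$. For $k\notin S$ we use (6).

Compare the optimum with this feasible point as $\zeta\to0$. We find that $p\to p^0$ and that $\|(q,\sigma)\|^2\le\|(q^0,\sigma^0)\|^2+O(\zeta^2)$. Since limit points satisfy (13), it follows that $(q,\sigma)\to(q^0,\sigma^0)$. Thus $(v^*,0)$ is feasible together with the optimal $(p,q,\sigma)$ when ζ is small. Consequently $\|(v,\tau)\|\le\|v^*\|$. Taking $j=o_k$ in (14) gives, for $k\in S$,

$$|Q_v(u_k)-y_k|,\ |Q_v'(u_k)-y_k'|\le\kappa(1+\|v^*\|)+o(1).$$

By (5), the hypotheses of Lemma 1c) hold with room to spare. By (6), all gates of absent sites are strictly slack. A gate's own coordinate of w is $\kappa\sqrt\zeta$ times its total multiplier, so that multiplier is $O(\sqrt\zeta)$.

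The problem is strongly convex and strictly feasible, so its solution is continuous in η. The last three conclusions therefore persist for small $\eta>0$. For finite C the gate multipliers are below $C_0$, and $\Lambda\le4NC_0+o(1)<c_1$. Lemma 2 applies, as it does for $C=\infty$ with small δ.

The anchors, the gates and the sites in S are classified correctly. For $k\notin S$, the block $p_k$ enters only the norm and slack constraints, so $p_k=0$ exactly. The margin at this site is then

$$\eta\zeta^2\bigl(y_k-Q_v(u_k)\bigr)=\eta\zeta^2s^r\bigl(\xi_r\omega(u_k)+O(s)\bigr).\tag{15}$$

Because ω is a square, (15) has the sign of $\xi_r$ at every absent site. This is (7) with $\epsilon=N/(8n)$, and the linear cases follow from (8). The support is affinely independent, so Lemma 3 gives the Gaussian case with $C=\infty$.

For the Gaussian potential with finite C we may not shrink the support, and must check Γ directly. Let $x_0$ be the first anchor. Divide the rows and columns of Γ belonging to gates by $\sqrt\zeta$, and let $\zeta\to0$ with $\eta\le\zeta$. The following limits are uniform in Y.

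A gate is displaced from $x_0$ by $\lambda\sqrt\zeta(\pi^0+O(\zeta))$. The gate block therefore tends to $\lambda^2$ times the Gram matrix of the $\pi^0$, and this Gram matrix is at least $\kappa^2I$.

The other displacements are $\lambda(e_k-a_1)+O(\eta)$ and $-2\lambda a_1$. They are orthogonal to every $\pi^0$ up to $O(\eta)$. The squared distance from one of these points to a gate thus differs by $O(\zeta)$ from its squared distance to $x_0$. Hence the mixed block tends to zero.

At a vector $(t_0,t_1,\dots,t_N)$, the limit of the remaining block has quadratic form

$$\lambda^2G+O(\lambda^4)\Bigl(\sum_{k=0}^N|t_k|\Bigr)^2,\qquad G=\sum_{k=1}^Nt_k^2+\tfrac12\Bigl(2t_0+\sum_{k=1}^Nt_k\Bigr)^2,$$

with an absolute constant in the O-term. By Schwarz's inequality, $(\sum|t_k|)^2=O(N)\,G$. If $C\ge1/\log n$, then $\lambda^2N=O(1/\log n)$, so this block is positive definite for large n. Thus Γ is positive definite for small ζ, and Lemma 3 completes the proof. ∎

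### Proof of Theorem 2 for the Correction Rule

Keep N, ℓ, Y, B, $e_k$, $\nu_k$, $\mu_k$, $\mu_k'$ and $p^0$ from the case $C=\infty$ above. Let θ be a fair sign and let $X=\theta Z/2$, with Z independent of θ. Up to a positive factor, the algorithm adds $Z_i$ to w whenever $\langle w,Z_i\rangle\le0$. Its decision is right if $\langle w,Z\rangle>0$ and wrong if $\langle w,Z\rangle<0$. The signs carry no information about Y.

Write $w=(w_0,p,\zeta v)$. There is one anchor, $Z=(1,0,0)$, with probability 0.95. Site k has probability $1/n$ and

$$Z=(\zeta^3y_k,\ e_k,\ -\zeta^2\varphi_k).$$

The remaining probability is shared equally by $4N$ gates, one for each of the inequalities

$$\begin{aligned}\pm\bigl(Q_v(u_k)-\mu_k\bigr)&<\kappa w_0+A(w_0-\nu_k),\\ \pm\bigl(Q_v'(u_k)-\mu_k'\bigr)&<\kappa w_0+A(w_0-\nu_k).\end{aligned}\tag{16}$$

After multiplication by ζ, each reads $\langle w,\pi\rangle>0$. The last block $\pi_v$ of π is $\mp\varphi_k$ or $\mp\varphi_k'$, and its other entries are $O(\zeta)$. The gate is $Z=\zeta^4\pi$.

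A pattern is good if it begins with the anchor, contains every gate, and has $1\le t\le3N/4$. The probability of this tends to 0.95.

The first correction gives $w=(1,0,0)$. During the rest of the first pass, $w_0=1+O(\zeta^3)$ and $v=O(\zeta)$, and the gates change p by $O(\zeta^5)$. At its first appearance site k therefore has $\langle w,Z\rangle=\zeta^3(y_k+O(\zeta))<0$, and it is added to w. At later appearances in that pass its value is near one. So the pass ends with $(w_0,p)=(1,p^0)+O(\zeta^3)$.

Consider the later passes, for as long as $(w_0,p)$ stays within ζ of $(1,p^0)$ and $\|v\|\le3\|v^*\|$. The anchor and the sites in S have values near one, so only gates cause corrections. With $v^*$ in place of v, every inequality (16) has slack at least $\kappa/2$. A correction thus implies $\langle v^*-v,\pi_v\rangle\ge\kappa/2$. It adds $\zeta^3\pi_v$ to v, and so lowers $\|v-v^*\|^2$ by at least

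$$\kappa\zeta^3-4\zeta^6\ge\kappa\zeta^3/2.$$

There can be only $O(\zeta^{-3})$ such corrections. Each moves $(w_0,p)$ by $O(\zeta^5)$, so the total movement is $O(\zeta^2)$. Also $\|v\|\le2\|v^*\|+O(\zeta)$ throughout. The two assumed bounds are therefore never violated, and the algorithm stops.

At the end (16) holds, so Lemma 1c) applies. By (6), no gate of an absent site has ever caused a correction, and $p_k=0$ for $k\notin S$. The value at such a site is

$$\zeta^3\bigl(y_kw_0-Q_v(u_k)\bigr),$$

which has the sign of $\xi_r$ by (4). All other types are classified correctly. Again (7) holds with $\epsilon=N/(8n)$. ∎

### Proof of Theorem 3

Let Y now be a polynomial of degree at most $n-2$, with independent coefficients uniform on $[0,1]$. Independently, let σ have a fair sign and let $\log|\sigma|$ be uniform on $[-2R,-R]$. Let B be a further fair bit. These choices define a distribution as follows.

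Let U be uniform on $[0,1]$ and let θ be an independent fair sign. If $B=0$, put $W=\theta$. If $B=1$, let W be uniform on $[-1,1]$ and independent of $(U,\theta)$. Set

$$V=Y(U)+\sigma W,\qquad X=(\lambda U,\ \lambda^{n-3/2}V).$$

For small λ we have $\|X\|\le1$. When $B=1$, the label is independent of X, and $L_n=1/2$.

Condition on the $(U_i,\theta_i)$, and suppose that the labels are not all equal. This has probability at least 7/8. The vector $(Y(U_i))$ has a density on the hyperplane

$$\Bigl\{x\in\mathbb R^n:\ \sum_ix_i\prod_{j\ne i}(U_i-U_j)^{-1}=0\Bigr\}.$$

Almost surely $(W_i)$ lies off this hyperplane. This is clear for $B=1$. For $B=0$, the sum is a nonzero rational function of the $U_i$, because it has a pole at $U_i=U_j$ when $\theta_i\ne\theta_j$.

Condition on $(W_i)$ as well. The component of $(V_i)$ in the hyperplane is $(Y(U_i))$ translated by $O(e^{-R})$. Its normal component is a fixed nonzero multiple of σ. As $R\to\infty$, the total variation distance between the law of this pair and that of $((Y(U_i)),\sigma)$ tends to zero. The latter law does not depend on B. For large R, any guess of B is therefore wrong with probability at least 0.49, given that the labels are not all equal. This does not depend on λ.

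It remains to show that $L_n=0$ for small λ when $B=0$. The interpolant is the function of least norm that fits the data. The functions of the Gaussian space are

$$f(x)=e^{-\|x\|^2/2}\sum_{i,j\ge0}\frac{a_{ij}}{\sqrt{i!\,j!}}\,\lambda^{i+(n-3/2)j}u^iv^j,\qquad\|f\|^2=\sum a_{ij}^2,$$

where $x=(\lambda u,\lambda^{n-3/2}v)$. The n monomials $1,u,\dots,u^{n-2},v$ carry powers of λ at most $n-3/2$. All others carry powers at least $n-1$.

Since $(V_i)$ lies off the hyperplane, these n monomials interpolate arbitrary values at the sample in exactly one way. Hence $\|f\|=O(\lambda^{3/2-n})$. By Schwarz's inequality the other monomials contribute $O(\sqrt\lambda)$, uniformly for bounded $(u,v)$. Thus f converges uniformly on the support to the interpolant formed from the n monomials. That interpolant is $(v-Y(u))/\sigma$, which equals θ on the whole support.

Choose λ so that the conclusion $L_n=0$ fails with probability at most 0.01. As in (8),

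$$R_n(1/4)\ge\tfrac78\cdot0.49-0.01>0.4.\qquad∎$$

## III. Remarks

The theorems also limit upper confidence bounds, whether these are based on margins, stability, compression or anything else computed from the sample. Suppose that $U_n\ge L_n$ with probability at least 0.9 under every distribution. Regard $U_n$ as an estimate. With ε as in the relevant theorem, some distribution then has $U_n\ge L_n+\epsilon$ with probability greater than 1/4.

The offsets found in Lemma 2 are zero, so the same solution is optimal when offsets are penalized or omitted. In particular, Theorem 2b) holds for $K=2+\langle x,y\rangle$ without offsets whenever $C\ge500/n$. If instead $C\le1/(3n)$, no margin can exceed one and every observation may be given the multiplier C. The machine is then the rule of [2], and (2) holds with $\rho=3$. For this potential, a constant factor in the cost separates polynomial accuracy from accuracy that is at best logarithmic. The latter occurs even with nC fixed, where the smoothed error of [7] can be estimated to within $O(n^{-1/2})$.

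Theorems 1 and 2 let the dimension grow with n, as (2) permits, and their distributions produce votes very close to ties. They do not exclude good estimates in a fixed dimension, or under assumptions that keep the votes apart.

Theorem 2 falls short of excluding uniformly consistent estimates altogether. Its logarithm comes from requiring every gate to appear in the sample, and the second logarithm comes from repeated sites. With three classes, the two margins of a single observation enforce an equation, and any sufficiently large set of pinning gates will do. We have not determined whether $R_n(\epsilon)\to0$ for fixed ε, uniformly in d, for the two-class support vector rule or the correction rule.
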